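# Signal Bound Disturbance Attenuation Without Matching: Sharp Limits on Closed-Loop Decay and Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what is lost when the matching assumption $\mathcal R(G)\subseteq\mathcal R(B)$ is removed from the infinite horizon signal bound disturbance attenuation regulator (SiDAR). The plant $x^+=Ax+Bu+Gw$ is stabilizable and the weights are positive definite. With matching, the optimal feedback is Lipschitz and the undisturbed closed loop is exponentially stable. Without it, both properties can fail.

For a given pair $(B,G)$, undisturbed trajectories converge geometrically for all plants and weights if and only if one of the two ranges contains the other. Every other pair admits a plant with $A^2=0$ whose optimally controlled state decays like $k^{-3/2}$. For every plant, the undisturbed cost remaining after $k$ stages is $O(k^{-2})$ and the feedback is locally Hölder continuous in the state with exponent $1/2$. Neither exponent can be improved over the class of all plants. In particular, each dimension $n\ge3$ contains a plant whose optimal control is of order $|x|^{(2n-1)/(4n-5)}$ as $x\to0$ along a ray.

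## 1 Introduction

The signal bound disturbance attenuation regulator (SiDAR) minimizes the worst-case quadratic cost of a linear system when a budget limits the total energy of the disturbance. Mannini and Rawlings treat the finite horizon problem in [9] and pass to the infinite horizon in [10]. At every stage their regulator computes a Lagrange multiplier from the state and the unspent budget, and applies the $H_\infty$ gain belonging to that multiplier. The feedback is therefore nonlinear.

The theory in [10] assumes that the disturbance is *matched*, $\mathcal R(G)\subseteq\mathcal R(B)$. The assumption is introduced to keep a block matrix invertible. Its removal, by means of pseudoinverses, is left open, and the closed loop is not analyzed. We ask three questions: (i) what does matching guarantee for the closed loop? (ii) how far can it be weakened? (iii) what is the worst that can happen without it?

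The two-state plant
$$z^+=\xi-u+w\qquad \xi^+=u$$
with unit weights shows that more than invertibility is at stake. If no disturbance acts, $u=0$ brings this plant to rest in two stages. The SiDAR with budget $\alpha>0$ instead gives $\xi_k^2\sim\frac{27}{16}\alpha k^{-3}$ from every $\xi_0\ne0$. The block matrix is invertible along the whole trajectory, so pseudoinverses would not change it.

For stabilizable plants with positive definite weights, our contributions are:

- a proof that matching yields a Lipschitz feedback and an exponentially stable undisturbed loop
- a characterization of the pairs $(B,G)$ whose undisturbed loop always converges geometrically, namely those with nested ranges
- an $O(k^{-2})$ bound on the remaining undisturbed cost of every plant, and an example that attains this order
- a Hölder bound with exponent $1/2$ for every plant, and examples that exclude every larger exponent

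The hard energy bound with nonzero initial state was studied by Didinsky and Başar [6]; see also [1] and the history in [9]. Karapetyan, Iannelli, and Lygeros [7] treat the infinite horizon for initial states with an interior multiplier. They keep the initial gain, so their closed loop is linear. The growth of Riccati solutions and gains near the optimal attenuation level is classical in continuous time [11]. We know of no earlier decay rate or modulus of continuity for the regulator that recomputes its multiplier. Borrowed techniques are credited where they appear.

Section 2 solves the infinite horizon problem without matching. Section 3 treats decay and Section 4 treats regularity. Section 5 gives the examples that make the bounds sharp, and Section 6 collects the conclusions. Complete proofs are in the appendix.

*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|x|_M^2:=x'Mx$, and $\|\mathbf w\|^2:=\sum_{k\ge0}|w_k|^2$. The range of $M$ is $\mathcal R(M)$, and $\preceq$ is the Loewner order. A matrix is Schur if its spectral radius is below one. The forward difference is $\Delta a_k:=a_{k+1}-a_k$, and $f\sim g$ means $f/g\to1$. The letter $c$ denotes positive constants that depend only on $(A,B,G,Q,R)$ and may change between occurrences.

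## 2 Problem Setup and Infinite Horizon Preliminaries

### 2.1 Problem Set Up

The plant and the stage cost are
$$x^+=Ax+Bu+Gw\qquad \ell(x,u):=x'Qx+u'Ru\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w\in\mathbb R^q$. A policy $\pi$ selects $u_k$ from the initial state, the initial budget, and $w_0,\dots,w_{k-1}$. For $x_0=x$ and budget $b\ge0$, the optimal cost is
$$V(x,b):=\inf_\pi\ \sup_{\|\mathbf w\|^2\le b}\ \sum_{k=0}^\infty\ell(x_k,u_k)\tag{2}$$
The optimal costs in [9, 10] carry an extra factor $1/(2\alpha)$, where $\alpha$ is the initial budget. This factor does not affect the control.

**Assumption 1.** *$(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and $G\ne0$.*

**Assumption 2 (Matching).** *$\mathcal R(G)\subseteq\mathcal R(B)$.*

Assumption 1 is in force throughout. Assumption 2 is used only where it is named. We write $|x|_{\rm LQ}^2=x'\Pi_{\rm LQ}x:=V(x,0)$ for the cost of the linear quadratic regulator (LQR).

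### 2.2 Riccati Equation

Let $\lambda_c$ be the infimum, over stabilizing linear state feedbacks, of the worst-case cost for $x_0=0$ and $b=1$. Then $0<|G'QG|\le\lambda_c<\infty$. For $\Pi\succeq0$ with $G'\Pi G\prec\lambda I$, define
$$M:=\begin{bmatrix}R+B'\Pi B&B'\Pi G\\G'\Pi B&G'\Pi G-\lambda I\end{bmatrix}\qquad\begin{bmatrix}K\\J\end{bmatrix}:=-M^{-1}\begin{bmatrix}B'\\G'\end{bmatrix}\Pi A$$
and $\Phi:=A+BK+GJ$. We use the standard $H_\infty$ state feedback theorem in the following form.

**Proposition 3 ($H_\infty$ state feedback [1, 12]).** *Let Assumption 1 hold. Then $\lambda>\lambda_c$ if and only if there is $\Pi\succeq0$ such that $G'\Pi G\prec\lambda I$, $\Pi=Q+A'\Pi\Phi$, and $\Phi$ is Schur. This matrix $\Pi(\lambda)$ is unique.*

The definitions and the Riccati equation give
$$\Pi=Q+A'\Pi\Phi\qquad RK=-B'\Pi\Phi\qquad\lambda J=G'\Pi\Phi\tag{3}$$
$$\Pi=Q+K'RK-\lambda J'J+\Phi'\Pi\Phi\tag{4}$$
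With $\Psi:=\Pi+\Pi G(\lambda I-G'\Pi G)^{-1}G'\Pi$, the Riccati equation is equivalent to the second of the identities
$$|y|_\Psi^2=\max_w\big(|y+Gw|_\Pi^2-\lambda|w|^2\big)\qquad|x|_\Pi^2=\min_u\big(\ell(x,u)+|Ax+Bu|_\Psi^2\big)\tag{5}$$
and the minimizer is $u=Kx$. A subscript $\varepsilon>0$, as in $\Pi_\varepsilon$, means evaluation at $\lambda=\lambda_c+\varepsilon$.

### 2.3 Infinite Horizon Solution

Define the excess cost, and the cost when the disturbance moves first, by
$$W(x,b):=V(x,b)-\lambda_cb\qquad\widehat V(y,b):=\sup_{|w|^2\le b}V(y+Gw,\,b-|w|^2)$$
The next result is the multiplier formula of [7, 9, 10], in a form that covers every state and does not need matching.

**Proposition 4 (Infinite horizon SiDAR).** *Let Assumption 1 hold. For all $x\in\mathbb R^n$ and $b\ge0$,*
$$V(x,b)=\min_u\ \ell(x,u)+\widehat V(Ax+Bu,b)\tag{6}$$
$$W(x,b)=\inf_{\varepsilon>0}\ x'\Pi_\varepsilon x+\varepsilon b\tag{7}$$
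*Moreover:*

1. *$V$ and $\widehat V$ are convex in their first argument, and (6) has a unique minimizer $\kappa(x,b)$.*
2. *The policy $u_k=\kappa(x_k,b_k)$ with $b_{k+1}=b_k-|w_k|^2$ is optimal, and every optimal policy has $u_0=\kappa(x,b)$.*
3. *If $\varepsilon$ attains the infimum in (7), then $\kappa(x,b)=K_\varepsilon x$.*

**Proof sketch.** The gains $K_\varepsilon$ give the upper bound in (7). For the lower bound, the disturbance plays the saddle point sequence and earns $\lambda_c$ per unit of the budget that remains. Section 7.1 has the details.

**Definition 5 (Regulator and nominal trajectory).** *The infinite horizon SiDAR is the policy in item 2 of Proposition 4. A nominal trajectory is a trajectory of this policy with $b_0=\alpha>0$ and $\mathbf w=0$.*

**Remark 6 (Agreement with the LMI implementation).** Remark 19 of [10] solves a linear matrix inequality (LMI) at each stage and applies the gain $-FP^{-1}$. By [10, Lemma 26], a feasible point with $P\succ0$ gives a gain whose worst-case cost is at most $x'P^{-1}x+\lambda b$, and every $\Pi(\lambda)$ gives a feasible point. By (7), an optimal point with $P\succ0$ therefore gives an optimal policy. Its control is $\kappa(x,b)$ by item 2 of Proposition 4.

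## 3 Closed-Loop Decay

As the state approaches the origin, the optimal multiplier approaches $\lambda_c$. The closed loop thus depends on the behavior of $\Pi_\varepsilon$ as $\varepsilon\downarrow0$. Matching keeps this matrix bounded.

**Proposition 7 (Decay: matched systems).** *Let Assumptions 1 and 2 hold. Then $\sup_{\varepsilon>0}|\Pi_\varepsilon|<\infty$. There are $c$ and $\rho<1$, independent of $\alpha$, such that every nominal trajectory satisfies $|x_k|\le c\rho^k|x_0|$.*

**Proof sketch.** Matching bounds $J$ in terms of $K$. The powers of $\Phi$ then grow at most polynomially in the norm $|\cdot|_\Pi$, uniformly in $\varepsilon$. Pairing with the exponentially decaying LQR trajectory bounds $\Pi$. Section 7.1 has the details.

The proof of [10, Proposition 12] also asserts a uniform bound on the Riccati matrices, but derives it from stabilizability alone. System 1 below shows that stabilizability is not enough, so we prove the bound separately.

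The next result identifies exactly how far Assumption 2 can be weakened, as a condition on $(B,G)$, without losing geometric convergence.

**Proposition 8 (Decay: nested ranges).** *Fix $B$ and $G\ne0$.*

1. *Suppose $\mathcal R(G)\subseteq\mathcal R(B)$ or $\mathcal R(B)\subseteq\mathcal R(G)$. Then for all $(A,Q,R)$ satisfying Assumption 1, every nominal trajectory has $\limsup_k|x_k|^{1/k}<1$.*
2. *Suppose neither inclusion holds, and let $R=I$. Then there are $A$ with $A^2=0$ and $Q\succ0$ such that $k^{3/2}|x_k|$ has a positive finite limit on every nominal trajectory that starts outside a fixed hyperplane.*

**Proof sketch.** If $\mathcal R(B)\subseteq\mathcal R(G)$, then $\Pi_\varepsilon$ is bounded on a subspace that the state approaches geometrically under any control. If the ranges are not nested, a change of coordinates exhibits the input matrices of System 1 as a diagonal block of $(B,G)$. Section 7.1 has the details.

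Measured by the remaining cost, no plant is of slower order than those in item 2.

**Proposition 9 (Decay: all systems).** *Let Assumption 1 hold. There is $c$ such that every nominal trajectory satisfies*
$$\sum_{j=k}^\infty\ell(x_j,u_j)\ \le\ W(x_k,\alpha)\ \le\ \frac{c\,(\alpha+|x_0|^2)}{k^2}\qquad k\ge1\tag{8}$$

**Proof sketch.** We show that a small excess cost $\eta$ falls by a fixed fraction within about $\eta^{-1/2}$ stages. If it did not, the multiplier would stay a distance of order $\eta$ above $\lambda_c$. The same controls, slightly corrected, would then reach a shrunken copy of the trajectory at little cost, contradicting optimality. Section 7.1 has the details.

**Remark 10 (Comparison with the Lyapunov argument).** The usual one-step argument combines the decrease of $W$ by $x_k'Qx_k$ with the bound $W(x,1)\le c(|x|+|x|^2)$. It gives only $O(1/k)$ in (8). Proposition 9 shows that the root mean square of $|x_j|$ over $k\le j<2k$ is $O(k^{-3/2})$, which is the order attained in Proposition 8.

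## 4 Regularity of the Optimal Feedback

**Proposition 11 (Modulus of continuity).** *Let Assumption 1 hold. For all $x,\tilde x\in\mathbb R^n$ and $b\ge0$,*
$$|\kappa(x,b)-\kappa(\tilde x,b)|_R^2\ \le\ |x-\tilde x|_{\rm LQ}^2+4\sqrt{\lambda_cb}\,|x-\tilde x|_{\rm LQ}\tag{9}$$
*If Assumption 2 also holds, then $\kappa(\cdot,b)$ is globally Lipschitz, uniformly in $b$.*

**Proof sketch.** Strong convexity in $u$ bounds a second difference of $W$ from below, and (7) bounds it from above. Section 7.1 has the details.

Square root estimates of this kind are familiar from parametric optimization [3]. Section 5.2 shows that the square root is needed here, although the control and the state are unconstrained.

## 5 Examples

Both examples have unit weights and open-loop stable dynamics. In each, a disturbance is added to an output whose response to the control has a zero on the unit circle.

### 5.1 Algebraic Decay: Two States

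System 1 is the plant from the introduction, with $x=(z,\xi)$:
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix}\qquad B=\begin{bmatrix}-1\\1\end{bmatrix}\qquad G=\begin{bmatrix}1\\0\end{bmatrix}\qquad Q=I\qquad R=1$$

**Proposition 12 (Lower bound on decay).** *System 1 has the following properties.*

1. *Let $\xi_0\ne0$, and let $\mathbf w$ be any disturbance with $b_\infty:=\alpha-\|\mathbf w\|^2>0$. Under the infinite horizon SiDAR,*
$$\lim_{k\to\infty}k^3\xi_k^2=\tfrac{27}{16}\,b_\infty$$
*If $\mathbf w=0$, then also $k^2\sum_{j\ge k}\ell(x_j,u_j)\to\frac{27}{16}\alpha$.*
2. *Let $\alpha=1$ and $x_0=(0,\delta)$ with $0<\delta\le1$. Under any policy that is optimal for (2), the trajectory with $\mathbf w=0$ has $\xi_k\ge\delta/2$ for all $k\le\frac14\delta^{-1/3}$.*

**Proof sketch.** The Riccati equation has a closed-form solution, which gives
$$\kappa(x,b)=\frac{p-1}{p+1}\,\xi\qquad\text{where }p>\sqrt3\text{ solves}\quad\frac{\xi^2}{b}=\frac{4p}{(p^2-3)^2}\tag{10}$$
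for $\xi\ne0$ and $b>0$. The increments of $|\xi_k|^{-2/3}$ then converge. For item 2, the disturbance can answer any fast change of $\xi$ by spending its whole budget at once. Section 7.1 has the details.

For $b=1$, the states $\xi=4/13$, $1/13$, and $20/9997$ are contracted by the factors $3/5$, $4/5$, and $99/101$. Item 1 shows that the exponent in (8) is sharp. Item 2 shows that no choice of optimal policies, one for each initial state, satisfies a bound $|x_k|\le c\rho^k|x_0|$ with fixed $c$ and $\rho<1$.

**Remark 13 (Pseudoinverses).** Along the trajectories in item 1, the infimum in (7) is attained and $M$ is nonsingular at every stage. The slow decay therefore does not depend on how a singular $M$ is handled. At $x_0=0$, every optimal point of the LMI in [10] has singular $P$. Otherwise Remark 6 would give $W(x,b)\le x'P^{-1}x$ for all $x$, and nominal trajectories would converge geometrically.

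### 5.2 Infinite Gain: Three or More States

Fix $n\ge3$ and put $d:=n-2$. System 2 has state $x=(z,s,\xi^{(1)},\dots,\xi^{(d)})$, two controls, two disturbances, $Q=I$, and $R=I$. With the convention $\xi^{(d+1)}:=u^{(1)}$, its dynamics are
$$\begin{aligned}z^+&=\sum_{i=0}^d(-1)^{d-i}\binom di\xi^{(i+1)}+w^{(1)}\\ s^+&=\tfrac12s+\xi^{(1)}+\tfrac38u^{(2)}+\tfrac58w^{(2)}\\ (\xi^{(i)})^+&=\xi^{(i+1)}\qquad i=1,\dots,d\end{aligned}\tag{11}$$

**Proposition 14 (Lower bound on the control).** *For System 2 and the last coordinate vector $e_n$, there is $c_n>0$ such that*
$$|\kappa(\delta e_n,1)|\ \sim\ c_n\,\delta^{(2n-1)/(4n-5)}\qquad\text{as }\delta\downarrow0$$

**Proof sketch.** As $\varepsilon\downarrow0$, $n-1$ modes of the saddle point dynamics approach $1$ in a Butterworth pattern, like those of cheap control [8]. Expanding the trajectory in these modes gives the growth of both $K_\varepsilon e_n$ and the disturbance energy. The budget then relates $\varepsilon$ to $\delta$. Section 7.1 has the details.

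The exponents are $5/7,\ 7/11,\ 3/5,\dots$ and decrease to $1/2$. Since $\kappa(0,1)=0$, three states suffice for infinite gain at the origin, and no Hölder exponent above $1/2$ holds for all plants. By Proposition 4, this applies to the first control of every optimal policy.

## 6 Summary

Matching in the infinite horizon SiDAR guarantees exponential stability of the nominal loop and a Lipschitz feedback. For geometric convergence, it can be relaxed to nested ranges and to no weaker condition on $(B,G)$. With no range condition, the remaining nominal cost is still $O(k^{-2})$ and the feedback is still locally Hölder with exponent $1/2$. Table 1 lists these results.

**Table 1.** Guarantees that hold for all $(A,Q,R)$ satisfying Assumption 1

| Ranges | Nominal trajectories | Feedback |
|---|---|---|
| $\mathcal R(G)\subseteq\mathcal R(B)$ | Exponentially stable | Lipschitz |
| $\mathcal R(B)\subseteq\mathcal R(G)$ | Geometric convergence | At least Hölder $1/2$ |
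| Not nested | Remaining cost $O(k^{-2})$, sharp for each such pair | Hölder $1/2$, sharp as $n\to\infty$ |

The examples are structured, and we do not claim that their behavior persists under perturbation of the data. We have not determined the best Hölder exponent in a fixed dimension. For general plants the rate $k^{-3/2}$ is proved in the mean square sense of Remark 10, and we leave open whether it holds at every stage.

## 7 Appendix

Two lemmas precede the proofs. For $\lambda>\lambda_c$, the *saddle trajectory* from $x$ is
$$(\bar x_k,\bar u_k,\bar w_k):=(\Phi^kx,\ K\Phi^kx,\ J\Phi^kx)$$
Let $H(x,\mathbf w):=\inf_{\mathbf u}\sum_k\ell(x_k,u_k)$ be the cost when the square summable sequence $\mathbf w$ is known in advance. By linearity of (1), $\sqrt H$ is a seminorm in $(x,\mathbf w)$. Also $H(x,0)=|x|_{\rm LQ}^2$.

**Lemma 15 (Riccati identities and bounds).** *Let Assumption 1 hold and let $\lambda=\lambda_c+\varepsilon$ with $\varepsilon>0$.*

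1. *Every finite-cost trajectory $(\tilde x_k,\tilde u_k)$ of (1) with $\mathbf w=0$ satisfies*
$$\tilde x_0'\Pi x=\sum_{k\ge0}\big(\tilde x_k'Q\bar x_k+\tilde u_k'R\bar u_k\big)$$
2. *The feedback $u=Kx$ has cost at most $|x|_\Pi^2+\lambda\|\mathbf w\|^2$ for every $\mathbf w$, and*
$$H(x,\bar{\mathbf w})=\sum_k\ell(\bar x_k,\bar u_k)=|x|_\Pi^2+\lambda\|\bar{\mathbf w}\|^2$$
3. *$\Pi(\lambda)$ is analytic and semialgebraic. The function $x'\Pi(\lambda)x$ is convex in $\lambda$, with derivative $-\|\bar{\mathbf w}\|^2$.*
4. *$Q+K'RK\preceq\Pi\preceq\Psi\preceq(1+\lambda_c/\varepsilon)\Pi_{\rm LQ}$ and $G'\Pi G\preceq\lambda_cI$.*

**Proof.** *Item 1.* By (3),
$$\tilde x_k'\Pi\bar x_k-\tilde x_{k+1}'\Pi\bar x_{k+1}=\tilde x_k'Q\bar x_k+\tilde u_k'R\bar u_k$$
Both states tend to zero, so the sum telescopes.

*Item 2.* By (5), the feedback satisfies $\ell(x,Kx)+|x^+|_\Pi^2\le|x|_\Pi^2+\lambda|w|^2$, and summing gives the bound. Summing (4) gives the cost of the saddle trajectory. Any other finite-cost response to $\bar{\mathbf w}$ differs from it by an undisturbed trajectory with $\tilde x_0=0$. The cross term in the cost vanishes by item 1, so the saddle trajectory is the best response.

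*Item 3.* The derivative of the Riccati residual with respect to $\Pi$ is $X\mapsto\Phi'X\Phi-X$, which is invertible. The implicit function theorem and uniqueness give analyticity. The conditions in Proposition 3 define a semialgebraic graph. By item 2,
$$x'\Pi(\lambda)x=\max_{\mathbf w}\big(H(x,\mathbf w)-\lambda\|\mathbf w\|^2\big)\tag{12}$$
with maximizer $\bar{\mathbf w}$. This gives convexity and the derivative.

*Item 4.* The first two inequalities follow from (5). For $v\in\mathbb R^q$ put $t^2:=|v|^2+\|\mathbf w\|^2$. Item 2 and $G'\Pi G\prec\lambda I$ give $H(Gv,\mathbf w)\le\lambda t^2$ for every $\lambda>\lambda_c$. Hence $H(Gv,\mathbf w)\le\lambda_ct^2$, and (12) gives $G'\Pi G\preceq\lambda_cI$. Finally, (5), (12), and the triangle inequality for $\sqrt H$ give
$$|y|_\Psi^2\le\max_{t\ge0}\Big[\big(|y|_{\rm LQ}+\sqrt{\lambda_c}\,t\big)^2-\lambda t^2\Big]=(1+\lambda_c/\varepsilon)|y|_{\rm LQ}^2\qquad\square$$

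The second lemma shows that $x'\Pi_\varepsilon x$ can be much larger than $|x|^2$ only if it is sensitive to $\varepsilon$.

**Lemma 16 (Growth controlled by the derivative).** *Let Assumption 1 hold. For all $x$ and all $\varepsilon>0$,*
$$x'\Pi_\varepsilon x\le c\big(|x|^2+\phi_x(\varepsilon)\big)\qquad\text{where}\quad\phi_x(\varepsilon):=-\varepsilon\,\frac{d}{d\varepsilon}\,x'\Pi_\varepsilon x$$

**Proof.** A semialgebraic function of one variable has a convergent Puiseux expansion to the right of zero [2]. This applies to the entries of $\Pi_\varepsilon$, and the operator $\varepsilon\,d/d\varepsilon$ removes their constant terms. All $\phi_x$ therefore lie in one finite-dimensional space of Puiseux series without constant term. Gaussian elimination gives a basis $f_i(\varepsilon)=\varepsilon^{a_i}(1+o(1))$ of this space in which the exponents $a_i$ are distinct and nonzero.

As $\varepsilon\downarrow0$, the functions $t\mapsto\varepsilon^{-a_i}f_i(t\varepsilon)$ converge uniformly on $[1,2]$ to the linearly independent functions $t^{a_i}$. Hence there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and all real $\beta_i$,
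$$|f_i(\varepsilon)|\le2\varepsilon^{a_i}\qquad\sum_i|\beta_i|\varepsilon^{a_i}\le c\max_{1\le t\le2}\Big|\sum_i\beta_if_i(t\varepsilon)\Big|$$
Write $\phi_x=\sum_i\beta_if_i$. Item 3 of Lemma 15 gives $0\le\phi_x(t\varepsilon)\le2\phi_x(\varepsilon)$ for $t\in[1,2]$, so $\sum_i|\beta_i|\varepsilon^{a_i}\le c\,\phi_x(\varepsilon)$. For $\varepsilon\le\varepsilon_0$ it follows that
$$x'(\Pi_\varepsilon-\Pi_{\varepsilon_0})x=\int_\varepsilon^{\varepsilon_0}\phi_x(t)\frac{dt}t\le\sum_i\frac{2|\beta_i|}{|a_i|}\big(\varepsilon^{a_i}+\varepsilon_0^{a_i}\big)\le c\big(\phi_x(\varepsilon)+\phi_x(\varepsilon_0)\big)$$
Both $x'\Pi_{\varepsilon_0}x$ and $\phi_x(\varepsilon_0)$ are at most $c|x|^2$. For $\varepsilon>\varepsilon_0$, use $\Pi_\varepsilon\preceq\Pi_{\varepsilon_0}$. $\square$

### 7.1 Proofs of Main Results

**Proof of Proposition 4.** Item 2 of Lemma 15 gives "$\le$" in (7), so $V$ and $\widehat V$ are finite.

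**Dynamic programming.** Averaging two policies shows that $V(\cdot,b)$ is convex. Scaling a policy shows that
$$V(tx,t^2b)=t^2V(x,b)\qquad t\ne0\tag{13}$$
Thus $V$ and $\widehat V$ are convex and even in their first argument, and both are minimized at the origin.

The continuation of a policy can be chosen separately for each $w_0$. The infimal worst-case cost among policies with first control $u$ is therefore $\ell(x,u)+\widehat V(Ax+Bu,b)$. This function is strongly convex in $u$, which proves (6), item 1, and the claim about $u_0$. Under the feedback $\kappa$, every admissible disturbance gives
$$V(x,b)\ge\sum_{j<k}\ell(x_j,u_j)+V(x_k,b_k)\tag{14}$$
Since $V\ge0$, this policy is optimal.

**Value at the origin.** Let $\nu:=V(0,1)$. We know $\nu\le\lambda_c$; suppose $\nu<\lambda_c$. By (6) and (13), $\widehat V(0,b)=V(0,b)=\nu b$. Since $H(x,\mathbf w)\le V(x,\|\mathbf w\|^2)$, it follows that
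$$H(Gv,\mathbf w)\le\nu\big(|v|^2+\|\mathbf w\|^2\big)$$
For every $\lambda>\lambda_c$, (12) then gives $G'\Pi G\preceq\nu I$. Moreover,
$$\sqrt{\lambda_c}\,\|\bar{\mathbf w}\|\le H(x,\bar{\mathbf w})^{1/2}\le|x|_{\rm LQ}+\sqrt\nu\,\|\bar{\mathbf w}\|$$
so $H(x,\bar{\mathbf w})\le c|x|^2$ uniformly in $\lambda$. By item 2 of Lemma 15, $\Pi$ and $\sum_k|\Phi^kx|^2$ stay bounded as $\lambda\downarrow\lambda_c$.

The matrices $\Pi(\lambda)$ thus converge monotonically. Their limit satisfies $G'\Pi G\preceq\nu I\prec\lambda_cI$, so it solves the Riccati equation at $\lambda_c$. Its matrix $\Phi$ is Schur by Fatou's lemma. This contradicts Proposition 3. Hence $\nu=\lambda_c$, and $V(x,b)\ge\lambda_cb$ for all $x$.

**Lower bound.** For $b=0$, (7) follows from item 4 of Lemma 15 on letting $\varepsilon\to\infty$. Let $b>0$, and take any $\varepsilon$ for which $\|\bar{\mathbf w}\|^2\le b$. Apply (14) with $\mathbf w=\bar{\mathbf w}$ and let $k\to\infty$. This gives $V(x,b)\ge H(x,\bar{\mathbf w})+\lambda_c(b-\|\bar{\mathbf w}\|^2)$, that is,
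$$W(x,b)\ge x'\Pi_\varepsilon x+\varepsilon\|\bar{\mathbf w}\|^2$$
The objective in (7) is convex, has derivative $b-\|\bar{\mathbf w}\|^2$, and tends to infinity with $\varepsilon$. If it has a minimizer, then $\|\bar{\mathbf w}\|^2=b$ there, and (7) follows. If it has none, then $\|\bar{\mathbf w}\|^2<b$ for all $\varepsilon$, and (7) follows on letting $\varepsilon\downarrow0$.

When $\varepsilon$ attains the infimum, the feedback $K_\varepsilon$ is an optimal policy. Item 2 then gives item 3. $\square$

We record two consequences. Item 4 of Lemma 15 and (7) give
$$x'Qx\le W(x,b)\le|x|_{\rm LQ}^2+2\sqrt{\lambda_cb}\,|x|_{\rm LQ}\tag{15}$$
By (13), $\kappa(tx,t^2b)=t\kappa(x,b)$, so nominal trajectories may be studied with $\alpha=1$. In that case write
$$W(x):=W(x,1)\qquad U(y):=\widehat V(y,1)-\lambda_c$$
Then $W(y)\le U(y)\le y'\Psi_\varepsilon y+\varepsilon$ for every $\varepsilon>0$, by (5) and (7). Along a nominal trajectory put $W_k:=W(x_k)$ and $\ell_k:=\ell(x_k,u_k)$. By (6),
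$$W_k-W_{k+1}=\ell_k+g_k\qquad g_k:=U(x_{k+1})-W(x_{k+1})\ge0\tag{16}$$

**Proof of Proposition 7.** Write $G=BL$. By (3), $\lambda J=-L'RK$, and therefore
$$\lambda J'J\preceq\lambda_c^{-1}|L'RL|\,K'RK\preceq c\,\Pi$$
By (4), $\Phi'\Pi\Phi\preceq c\,\Pi$. Hence $\Pi^{1/2}\Phi\Pi^{-1/2}$ is bounded uniformly in $\varepsilon$.

A unitary triangularization writes this matrix as a diagonal contraction plus a bounded strictly triangular matrix. In the expansion of its $k$th power, every product with $n$ or more strictly triangular factors vanishes. The power therefore has norm at most $c(1+k)^{n-1}$, which gives
$$\ell(\bar x_k,\bar u_k)^{1/2}\le|\bar x_k|_\Pi\le c(1+k)^{n-1}|x|_\Pi$$
The LQR trajectory from $x$ satisfies $\ell(\tilde x_k,\tilde u_k)^{1/2}\le c\rho_0^k|x|$ for some $\rho_0<1$. Item 1 of Lemma 15 and the Cauchy–Schwarz inequality give
$$|x|_\Pi^2\le c\,|x|\,|x|_\Pi\sum_k\rho_0^k(1+k)^{n-1}$$
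Thus $\Pi_\varepsilon\preceq cI$, and (7) gives $W(x,b)\le c|x|^2$ for all $b$. Exponential stability follows from (15) and (16). $\square$

**Proof of Proposition 8.** The matched case is Proposition 7.

**The case $\mathcal R(B)\subseteq\mathcal R(G)$.** Consider the subspace
$$\mathcal V:=\Big\{x:\ \sup_{\varepsilon>0}x'\Pi_\varepsilon x<\infty\Big\}$$
It contains $\mathcal R(G)$ by item 4 of Lemma 15, and so it contains $\mathcal R(B)$. For $x\in\mathcal V$, (5) shows that $|Kx|$ and $|Ax+BKx|_\Pi$ are bounded in $\varepsilon$. Since $B'\Pi B$ is bounded, so is $|Ax|_\Pi$. Thus $A\mathcal V\subseteq\mathcal V$.

The control does not act on $\mathbb R^n/\mathcal V$, so the map induced there by $A$ is Schur by stabilizability. Hence $\operatorname{dist}(x_k,\mathcal V)\to0$ geometrically.

Split $x$ into its components in $\mathcal V$ and $\mathcal V^\perp$, and apply item 4 of Lemma 15 to the second. This gives
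$$x'\Pi_\varepsilon x\le c|x|^2+c\operatorname{dist}(x,\mathcal V)^2/\varepsilon$$
By (7), $W(x)\le c\,(x'Qx+\operatorname{dist}(x,\mathcal V))$, where we may take $c>1$. Then (16) gives
$$W_{k+1}\le(1-1/c)W_k+\operatorname{dist}(x_k,\mathcal V)$$
So $W_k$, and with it $x_k$, converges to zero geometrically.

**Ranges that are not nested.** The subspaces $\{w:Gw\in\mathcal R(B)\}$ and $\{u:Bu\in\mathcal R(G)\}$ are proper. Choose unit vectors $w_*$ and $u_*$ orthogonal to them, respectively, and put $\mathcal Z:=G(w_*^\perp)+B(u_*^\perp)$.

If $Gw+Bu=0$, then $w$ and $u$ lie in these two subspaces, so $w\perp w_*$ and $u\perp u_*$. It follows that $Gw_*$ and $Bu_*$ are linearly independent modulo $\mathcal Z$. Choose state coordinates in which
$$Gw_*=e_1\qquad Bu_*=e_2-e_1\qquad\mathcal Z\subseteq\operatorname{span}(e_3,\dots,e_n)$$
and complete $w_*$ and $u_*$ to orthonormal bases. Then $B=\operatorname{diag}(B_1,B_2)$ and $G=\operatorname{diag}(G_1,G_2)$, where $(A_1,B_1,G_1)$ denotes System 1 and the second blocks may be empty.

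In these coordinates take $A=\operatorname{diag}(A_1,0)$ and $Q=\operatorname{diag}(I_2,\nu I)$, with $\nu>0$ and $\nu|G_2|^2\le1$. For every $\lambda>1$ the Riccati solution is block diagonal. Its blocks are the solution for System 1, computed below, and $\nu I$. Hence $\lambda_c=1$, and the minimizer in (7) is that of System 1.

On a nominal trajectory with $\xi_0\ne0$, the second block of the state vanishes after one stage. The proof of Proposition 12 gives $\xi_k^2\sim\frac{27}{16}\alpha k^{-3}$ and $z_k=o(\xi_k)$. So $k^{3/2}|x_k|$ has a positive finite limit, in the original coordinates as well. $\square$

**Proof of Proposition 9.** Take $\alpha=1$. The first inequality in (8) follows from (16). The second rests on the following claim.

*There are $\eta_0\in(0,1]$ and $c_0\in(0,1)$ such that, whenever $0<\eta:=W_0\le\eta_0$ and $T:=\lceil\eta^{-1/2}\rceil$,*
$$D:=W_0-W_{T+1}\ge c_0\eta\tag{17}$$

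**Lower bound on the multiplier.** Let $\varepsilon(x)$ be a minimizer in (7) for $b=1$, and put $\varepsilon(x):=0$ if there is none. At a minimizer, $\phi_x(\varepsilon)=\varepsilon$. If there is no minimizer, $\phi_x(\varepsilon)\le\varepsilon$ for all $\varepsilon$. In both cases Lemma 16 gives
$$W(x)\le c_1\big(x'Qx+\varepsilon(x)\big)$$
with a fixed $c_1\ge1$.

To prove (17) we may assume $D\le\eta/(4c_1)$. For $0\le k\le T$ we then have $W_k\ge\eta/2$ and $x_k'Qx_k\le D$, so $\varepsilon_k:=\varepsilon(x_k)\ge\eta/(4c_1)$. In particular the infimum is attained at each of these stages. Item 4 of Lemma 15 gives
$$\Pi_{\varepsilon_k}\preceq\Psi_{\varepsilon_k}\preceq(c/\eta)I\qquad0\le k\le T\tag{18}$$

**The gap $U-W$ near the trajectory.** Fix $k\le T$ and put $y:=x_{k+1}$. By (5), (6), and item 3 of Proposition 4, the bound $U(y)\le y'\Psi_{\varepsilon_k}y+\varepsilon_k$ holds with equality. Hence, for every $v$,
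$$U(y+v)+U(y-v)\le2U(y)+2v'\Psi_{\varepsilon_k}v$$
Convexity gives $W(y+v)+W(y-v)\ge2W(y)$. Subtract these inequalities, and use $U\ge W$ at $y-v$ together with (18). The result is
$$U(x_{k+1}+v)\le W(x_{k+1}+v)+2g_k+(c/\eta)|v|^2\tag{19}$$

**A comparison trajectory.** We use an exponential weight, in the spirit of the decay estimates for linear operators in [4, 5]. Fix $K_0$ such that $A_0:=A+BK_0$ satisfies $|A_0^k|\le c\rho_0^k$ with $\rho_0<1$. Put $\theta:=1+3/T$, so that $\theta^T\ge4$. Choose $\eta_0$ small enough that $\theta\rho_0\le(1+\rho_0)/2$. Define
$$v_0:=0\qquad v_{k+1}:=\theta A_0v_k+(\theta-1)x_{k+1}$$
and put $\hat x_k:=x_k+v_k$ and $\hat u_k:=u_k+K_0v_k$. Then
$$A\hat x_k+B\hat u_k=x_{k+1}+A_0v_k=\hat x_{k+1}/\theta$$
Young's convolution inequality and (16) give
$$\sum_{k=0}^T|v_k|^2\le\frac c{T^2}\sum_{k=0}^T|x_k|^2\le c\,\eta D\tag{20}$$

Use $\hat u_k$ as a candidate in (6) at $\hat x_k$, and apply (19) with $v=A_0v_k$. Since $W$ is convex and $W(0)=0$, we have $W(\hat x_{k+1}/\theta)\le W(\hat x_{k+1})/\theta$. Also $\ell(\hat x_k,\hat u_k)\le2\ell_k+c|v_k|^2$. Therefore
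$$W(\hat x_k)\le2(\ell_k+g_k)+(c/\eta)|v_k|^2+\theta^{-1}W(\hat x_{k+1})$$
Iterating over $k=0,\dots,T-1$ and using (16) and (20) gives
$$\eta\le cD+\tfrac14W(\hat x_T)$$
Taking $\varepsilon=\varepsilon_T$ in (7), and using (18) and (20), gives
$$W(\hat x_T)\le2W_T+(c/\eta)|v_T|^2\le2\eta+cD$$
Hence $\eta\le\eta/2+cD$, which proves (17).

**Summation.** If $W(x)>\eta_0$, then (15) bounds $|x|$ from below, and so $W(x)\le c|x|^2$. By (16) there is $\rho_1<1$ such that $W_{k+1}\le\rho_1W_k$ whenever $W_k>\eta_0$.

Fix $k\ge1$ with $W_k>0$ and put $t_0:=\lfloor k/2\rfloor$. If $W_{t_0}>\eta_0$, then $W_k\le\rho_1^{t_0}W_0\le cW_0/k^2$.

Otherwise define $t_{i+1}:=t_i+\lceil W_{t_i}^{-1/2}\rceil+1$, and stop at the index $j$ with $t_j\le k<t_{j+1}$. Applying (17) from each $t_i$ gives $W_k\le(1-c_0)^{j-i}W_{t_i}$ for $i\le j$. Hence
$$\frac k2\le t_{j+1}-t_0\le3\sum_{i=0}^jW_{t_i}^{-1/2}\le c\,W_k^{-1/2}$$
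In both cases $W_k\le c(1+W_0)/k^2$. The bound (15) and the scaling (13) now give (8). $\square$

**Proof of Proposition 11.** Put $y:=(x+\tilde x)/2$ and $v:=(x-\tilde x)/2$. The objective in (6), minus $u'Ru$, is jointly convex in $(x,u)$. Using the average of the two optimal controls as a candidate at $y$ gives
$$\tfrac12|\kappa(x,b)-\kappa(\tilde x,b)|_R^2\le W(x,b)+W(\tilde x,b)-2W(y,b)$$
For $\varepsilon,\mu>0$, evaluate (7) at $\varepsilon+\mu$ for both $x$ and $\tilde x$. The parallelogram law and the monotonicity of $\Pi$ give
$$W(x,b)+W(\tilde x,b)\le2(y'\Pi_\varepsilon y+\varepsilon b)+2(v'\Pi_\mu v+\mu b)$$
Taking infima over $\varepsilon$ and $\mu$ yields
$$|\kappa(x,b)-\kappa(\tilde x,b)|_R^2\le4W(v,b)$$
Now (15) gives (9). Under Assumption 2, Proposition 7 gives $W(v,b)\le c|v|^2$, and hence the Lipschitz bound. $\square$

**Proof of Proposition 12.** For $\lambda=1+\varepsilon$ with $\varepsilon>0$, put $p:=\sqrt{3+2/\varepsilon}$ and $\Pi:=\operatorname{diag}(1,p)$. Then $\lambda-G'\Pi G=\varepsilon$ and $\Psi=\operatorname{diag}((p^2-1)/2,\,p)$. The minimization in (5) becomes
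$$\min_u\ z^2+\xi^2+(1+p)u^2+\tfrac12(p^2-1)(\xi-u)^2=z^2+p\xi^2$$
with minimizer $u=\frac{p-1}{p+1}\xi$. So $\Pi$ solves the Riccati equation. The eigenvalues of $\Phi$ are $0$ and $\frac{p-1}{p+1}$. Proposition 3 and $G'QG=1$ give $\lambda_c=1$, and (7) reads
$$W(x,b)=z^2+\inf_{p>\sqrt3}\Big(p\xi^2+\frac{2b}{p^2-3}\Big)\tag{21}$$
For $\xi\ne0$ and $b>0$ the infimum is attained, and stationarity gives (10).

**Item 1.** By (10), $\xi_{k+1}=\frac{p_k-1}{p_k+1}\xi_k\ne0$ for all $k$. The total cost is finite, so $\xi_k\to0$. Since $b_k\to b_\infty>0$, (10) gives $p_k\to\infty$ and $p_k^3\xi_k^2\to4b_\infty$. For $a_k:=|\xi_k|^{-2/3}$ we obtain
$$a_{k+1}-a_k=a_k\Big[\Big(\frac{p_k+1}{p_k-1}\Big)^{2/3}-1\Big]\sim\frac43\,\frac{a_k}{p_k}\ \longrightarrow\ \frac43(4b_\infty)^{-1/3}$$
Hence $k^3\xi_k^2=(k/a_k)^3\to\frac{27}{16}b_\infty$.

If $\mathbf w=0$, then $z_k=\xi_{k-1}-\xi_k=o(\xi_k)$ and $u_k\sim\xi_k$. Thus $\ell(x_k,u_k)\sim\frac{27}8\alpha k^{-3}$, and summing gives the second limit.

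**Item 2.** Taking $p=2\delta^{-2/3}$ in (21) gives $V(x_0,1)\le1+4\delta^{4/3}$. Fix an optimal policy and consider its undisturbed trajectory. Let the disturbance vanish except for $w_k=\pm1$. This leaves $u_0,\dots,u_k$ unchanged, and one choice of sign gives $|z_{k+1}|=1+|\xi_k-\xi_{k+1}|$.

The resulting cost is at least $1+2|\xi_k-\xi_{k+1}|$ and at most $V(x_0,1)$. Hence $|\xi_k-\xi_{k+1}|\le2\delta^{4/3}$ for every $k$, and $\xi_k\ge\delta-2k\delta^{4/3}$. $\square$

**Proof of Proposition 14.** Put $r:=d+1=n-1\ge2$.

**Critical level.** From $x_0=0$, the stabilizing feedback $u^{(1)}=0$, $u^{(2)}=-\frac34s$ gives $z^+=w^{(1)}$ and $s^+=\frac7{32}s+\frac58w^{(2)}$. Then $\|\mathbf s\|\le\frac45\|\mathbf w^{(2)}\|$, so the cost $\|\mathbf z\|^2+\frac{25}{16}\|\mathbf s\|^2$ is at most $\|\mathbf w\|^2$. Since $|G'QG|=1$, we have $\lambda_c=1$.

**A scalar recurrence.** For $\lambda>1$ put $\tau:=1-1/\lambda$ and $\gamma:=25\tau/64$. Consider the saddle trajectory from $e_n$, with bars omitted, and let $\zeta_k:=\xi_k^{(1)}$. Then $\xi_k^{(i)}=\zeta_{k+i-1}$ and $u_k^{(1)}=\zeta_{k+d}$.

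Let $\sigma_k$ be the $s$ component of $\Pi x_k$. The $z$ component of $\Pi x_k$ is $z_k$, by (3), because the first column of $A$ vanishes. The identities (3) also give
$$\sigma_k=s_k+\tfrac12\sigma_{k+1}\qquad u_k^{(2)}=-\tfrac38\sigma_{k+1}\qquad\lambda w_k^{(1)}=z_{k+1}\qquad\lambda w_k^{(2)}=\tfrac58\sigma_{k+1}$$
Substituting into (11) yields
$$\tau z_{k+1}=\Delta^d\zeta_k\qquad\zeta_k=-\tfrac12\Delta^2\sigma_k+\gamma\sigma_{k+1}\tag{22}$$

Let $\psi_k^{(i)}$ be the $\xi^{(i)}$ component of $\Pi x_k$, and set $\psi_k^{(0)}:=\sigma_k$ and $\psi_k^{(d+1)}:=0$. The remaining rows of (3) are
$$\psi_k^{(i+1)}=\zeta_{k+i}+(-1)^{d-i}\binom diz_{k+1}+\psi_{k+1}^{(i)}\qquad i=0,\dots,d$$
Evaluate the $i$th equation at time $k+d-i$ and add. This gives
$$r\zeta_{k+d}+(-1)^d\Delta^dz_{k+1}+\sigma_{k+r}=0\qquad k\ge0$$
Together with (22), this is a linear recurrence of order $2r$ for $(\sigma_k)_{k\ge0}$. Its characteristic polynomial is
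$$\big[(-1)^d(\mu-1)^{2d}+r\tau\mu^d\big]\big[2\gamma\mu-(\mu-1)^2\big]+2\tau\mu^r$$

**Characteristic roots.** Put $h:=(2\tau)^{1/(2r)}$, substitute $\mu=1+h\omega$, and divide by $h^{2r}$. As $h\downarrow0$, the resulting polynomial in $\omega$ converges coefficientwise to $(-\omega^2)^r+1$. The limit has simple roots, none of them on the imaginary axis, and exactly $r$ roots $\omega_1,\dots,\omega_r$ in the left half plane.

For small $h$, the characteristic roots are therefore simple. Those of the form $\mu_i=1+h\omega_i+o(h)$ lie inside the unit circle and the others lie outside. Since $\sigma_k\to0$,
$$\sigma_k=h^{-r}\sum_{i=1}^rC_i(h)\mu_i^k\tag{23}$$
Write $\prod_i\big(t-(\mu_i-1)/h\big)=\sum_{j=0}^r\beta_j(h)t^j$. The limit is a real monic Hurwitz polynomial, so $\beta_j(h)\to\beta_j>0$. With $D_j:=\Delta^j\sigma_0$, (23) implies
$$\sum_{j=0}^r\beta_j(h)h^{r-j}D_j=0\tag{24}$$

**Initial conditions.** The condition $s_0=0$ gives $D_1=D_0$. The initial register gives $\Delta^j\zeta_0=0$ for $0\le j<r-2$ and $\Delta^{r-2}\zeta_0=1$. By (22),
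$$D_{j+2}=-2\Delta^j\zeta_0+2\gamma(D_j+D_{j+1})$$
Thus $D_j=O(h^{2r})D_0$ for $2\le j<r$, and $D_r=-2+O(h^{2r})D_0$. Inserting these into (24) gives
$$D_0=D_1\sim(2/\beta_1)\,h^{1-r}\tag{25}$$
The coefficients in (23) solve the Vandermonde system
$$\sum_iC_i(h)\Big(\frac{\mu_i-1}h\Big)^j=h^{r-j}D_j\qquad j=0,\dots,r-1$$
The right side tends to $2/\beta_1$ for $j=1$ and to zero otherwise. The $\omega_i$ are distinct, so $C_i(h)\to C_i$, and the limits are not all zero.

**Energy and gain.** By (22) and (23),
$$z_{k+1}=-h^{1-2r}\sum_i\big(C_i\omega_i^{r+1}+o(1)\big)\mu_i^k$$
where the $o(1)$ terms do not depend on $k$. Moreover,
$$h\sum_{k\ge0}\mu_i^k\,\overline{\mu_j}^{\,k}\ \longrightarrow\ \frac{-1}{\omega_i+\overline{\omega_j}}$$
The limit is the Gram matrix of the functions $e^{\omega_it}$ in $L^2(0,\infty)$, which is positive definite. Hence $\|\mathbf w^{(1)}\|^2\sim c\,h^{1-4r}$, while $\|\mathbf w^{(2)}\|^2=O(h^{-1-2r})$ is of lower order.

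For the control, $u_0^{(1)}=d+\tau z_1$ is bounded and $u_0^{(2)}=-\frac34D_0$. With (25) we obtain
$$\|\mathbf w\|^2\sim c\,h^{1-4r}\qquad|K(\lambda)e_n|\sim c\,h^{1-r}\tag{26}$$

**The optimal multiplier.** At $x=\delta e_n$ and $b=1$, the objective in (7) has derivative $1-\delta^2\|\mathbf w\|^2$. By (26) this tends to $-\infty$ as $\lambda\downarrow1$. The infimum is therefore attained, at a point where $\delta\|\mathbf w\|=1$.

Since $\|\mathbf w\|$ is finite and nonincreasing in $\lambda$, the minimizer tends to $1$ as $\delta\downarrow0$. Thus $h\sim c\,\delta^{2/(4r-1)}$. Item 3 of Proposition 4 and (26) give
$$|\kappa(\delta e_n,1)|\sim c\,\delta\,h^{1-r}\sim c_n\,\delta^{(2r+1)/(4r-1)}$$
Substituting $r=n-1$ completes the proof. $\square$
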